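# How Much Do Ball Indicators Lose? Limits of Conditional Strong Independence Screening in Stratified Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening by conditional ball correlation sees a non-Euclidean response only through ball indicators, which record which of two subjects is closer to a third. We ask how weak a conditional distance covariance any procedure can find from these indicators. We consider $p$ binary predictors with $\log p\le n$, a sample of $n$ subjects in $J$ equal strata of size at least six, and the worst case over metric spaces of diameter at most one.

If $J\log(n/J)=O(\log p)$, the threshold for exact recovery has order $\log p/n$, just as when the distances are observed. A new utility, computed by minimum cuts, attains it. Conditional ball correlation itself can fail at any level $o(n^{-1/3})$, even with one stratum. If $J/\log p\to\infty$, every procedure based on ball indicators loses an unbounded factor. For strata of bounded size, the threshold has exact order $(\log p/n)^{1/6}$, whereas $(\log p/n)^{1/2}$ suffices with distances. Between these two ends, our upper and lower bounds do not match.

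**Keywords:** Ball covariance; conditional strong independence screening; minimax lower bound; non-Euclidean response; ordinal information.

## 1. Introduction

In imaging genetics, a shape or a curve is compared with a very large number of variants after adjusting for covariates such as age. Often the only structure available on the responses is a metric. The analyst must then decide whether to use the numerical distances or only their order.

Numerical distances underlie distance covariance (Lyons, 2013), its conditional version (Wang et al., 2015) and the screening method CDC-SIS (Wen et al., 2018). The order of the distances from each subject underlies nearest-neighbor tests (Schilling, 1986), the test of Heller, Heller and Gorfine (2013), ball covariance (Pan et al., 2020) and metric distribution functions (Wang et al., 2024). Gao et al. (2025) brought the second approach to conditional screening. Their method, COME-CSIS, needs no moment conditions and does not require a metric of strong negative type. In their simulations it outperforms CDC-SIS on directional data, but trails it in an additive functional model.

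This raises the question of whether such a deficit is due to the statistic or to the information it uses. The existing theory that we know does not decide this. Optimal separation rates for kernel discrepancies (Kim and Schrab, 2023; Chatalic et al., 2025) are attained with numerical kernel values. Ordinal embedding recovers distances from comparisons, but for dense configurations in a fixed Euclidean space (Kleindessner and von Luxburg, 2014).

This article shows that the answer depends on how finely one conditions. We study binary predictors in equal strata and measure the signal by conditional distance covariance. With few strata the deficit is due to the statistic: COME-CSIS can need the cube of the optimal sample size, up to logarithms, while another function of the same indicators is optimal. With many strata, a deficit is inherent in the indicators. For strata of bounded size, the cube cannot be avoided.

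Section 2 formulates the problem. Section 3 gives the lower bounds and the screening procedures. Section 4 presents an example on which COME-CSIS fails, and Section 5 concludes. All proofs are in the Supplement that follows.

## 2. Preliminaries

### 2.1 Notations

Let $Y$ take values in a separable metric space $(\mathcal Y,\rho)$. Let $X_1,\dots,X_p$ be the predictors and $Z$ the conditioning variable. For subjects $i,j,k$, the *ball indicator* is
$$\delta_{ij,k}=I\{\rho(Y_i,Y_k)\le\rho(Y_i,Y_j)\}.$$
We write $\ell=\log p$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A graph is identified with its adjacency matrix, with spectral norm $\|\cdot\|$ and Frobenius norm $\|\cdot\|_F$.

### 2.2 Problem formulation

We impose two conditions.

**(A1)** $Z$ takes $J$ values. From each conditional law given $Z=z$ we draw $b=n/J\ge6$ subjects, all independently.

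**(A2)** Each $X_r$ takes values in $\{0,1\}$, $p\ge16$, and $\ell\le n$.

The active set $\mathcal A$ consists of those $r$ for which $X_r$ and $Y$ are dependent in some stratum. Within stratum $z$, put $\tilde X_r=X_r-E_zX_r$, and let a prime denote an independent copy. When $\rho\le1$, define
$$\mathcal D_r=-\frac1J\sum_zE_z\big[\tilde X_r\tilde X_r'\,\rho(Y,Y')\big].$$
This is half of the distance covariance of Lyons (2013), averaged over strata. For any metric, also define
$$\Gamma_{r,z}(t)=E_z\big[\tilde X_r\tilde X_r'\,I\{\rho(Y,Y')\le t\}\big],\qquad \mathcal S_r=\frac1J\sum_z\sup_{t\ge0}\Gamma_{r,z}(t).$$
Integration over $t\in[0,1]$ gives $\mathcal D_r\le\mathcal S_r$. In the same way, $\mathcal S_r$ dominates the corresponding covariance for every continuous decreasing radial kernel with values in $[0,1]$, such as a Gaussian kernel of any bandwidth.

A *ball procedure* is any estimate $\hat{\mathcal M}$ of $\mathcal A$ computed from the predictors, the strata and all $n^3$ ball indicators. COME-CSIS is one example. A *distance procedure* may also use the values $\rho(Y_i,Y_j)$.

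Let $\mathcal P(s)$ contain all models, on all spaces of diameter at most one, in which $\mathcal D_r\ge s$ for every $r\in\mathcal A$. Define
$$s_{\rm ball}=\inf\Big\{s>0:\text{ some ball procedure has }\sup_{\mathcal P(s)}\mathbb P(\hat{\mathcal M}\ne\mathcal A)\le\tfrac14\Big\}.$$
Define $s_{\rm dist}$ in the same way for distance procedures, so that $s_{\rm dist}\le s_{\rm ball}$.

Genotypes in $\{0,1,2\}$ are covered as well. The distance covariance of a genotype $X$ is the sum of those of $I(X\ge1)$ and $I(X\ge2)$. Our error bounds are proved one predictor at a time, so it suffices to select a genotype when either indicator is selected.

## 3. Methods

### 3.1 Limits of ball procedures

**Theorem 1 (Lower bounds).** *Assume (A1) and (A2), and put $\Lambda=\min(b,\log n)$. Then $s_{\rm dist}\ge c\ell/n$ and*
$$s_{\rm ball}\ \ge\ \frac cn\max\Big\{\ell,\ \ J^{3/4}\ell^{1/4},\ \ \Lambda^{-4}J^{5/6}\ell^{1/6}\Big\}.$$
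*These bounds already hold for finite metric spaces and exactly one active predictor.*

Finite spaces satisfy conditions (C1) and (C2) of Gao et al. (2025), so the loss occurs within the scope of their characterization of conditional independence.

The second term arises because ball indicators do not show where the large gaps between distances lie. The relevant radius may therefore change from one stratum to the next, which obstructs pooling. The third term uses a signal confined to a very thin shell at an unpredictable location. Such a signal affects the ordering only when three comparable distances fall in the shell.

### 3.2 Mutual ball graphs

To remove the loss when strata are few, we use the symmetry of the metric to link the balls at different centers.

**Definition 1.** A graph $G$ on points $y_1,\dots,y_N$, which may repeat, is a *mutual ball graph* if, for all distinct $i,j,k$,
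$$ij\in G\ \text{ and }\ \rho(y_i,y_k)\le\rho(y_i,y_j)\quad\Longrightarrow\quad ik\in G.$$

The ball indicators determine this family. It contains every threshold graph $\{ij:\rho(y_i,y_j)\le t\}$, although the indicators need not reveal which members those are. The next theorem shows that maximizing over the whole family costs only a logarithm.

**Theorem 2.** *Fix $N\ge2$ points in any metric space.*

*(i) There is an adaptive sequence of questions of the form "does this pair belong to $G$?" with the following property. For every mutual ball graph $G$ and every $q\ge1$, the pairs left undetermined by the first $q$ answers form a graph of spectral norm at most $CN/q$.*

*(ii) Let $w_1,\dots,w_N$ be independent and centered with $|w_i|\le1$, and let $F$ be a fixed set of pairs. For $t\ge0$,*
$$\mathbb P\Big(\max_G\Big|\sum_{ij\in G\cap F}w_iw_j\Big|>CN(\log N+t)\Big)\le e^{-t},$$
*where $G$ ranges over the mutual ball graphs.*

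The closest results come from counting stable matchings. Karlin, Oveis Gharan and Weber (2018) and Palmer and Pálvölgyi (2021) give simply exponential bounds on the number of down-sets of posets covered by intersecting chains. We borrow from the former the idea of branching on an element with many others above and below it. The additional ingredient here is control of the spectral norm at every resolution.

### 3.3 Strong screening

Fix a predictor $r$ and a stratum $z$, and number the subjects of that stratum $1,\dots,b$. Put $m=\lfloor b/4\rfloor$ and $w_i=X_{ri}-X_{r,i+2m}$ for $i\le2m$. With $G$ ranging over the mutual ball graphs on $Y_1,\dots,Y_{2m}$, define
$$T_{r,z}=\max_G\frac1m\sum_{\substack{ij\in G\\ i\le m<j}}w_iw_j\;+\;5\sum_{i=1}^m\max_{k\le2m}\Big(\frac1m\sum_{j=m+1}^{2m}w_j\delta_{ik,j}\Big)^2. \tag{1}$$
The first term is a maximum-weight closure problem on $O(m^2)$ nodes, so one minimum cut computes it (Picard, 1976). The second is a Kolmogorov-type ball statistic, similar to one in Wang et al. (2024).

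For small strata we use a six-subject relative of ball covariance,
$$B_{r,z}=(X_{r3}-X_{r5})(X_{r4}-X_{r6})\,\delta_{12,3}\,\delta_{12,4}.$$

**Theorem 3 (Strong screening).** *Under (A1) and (A2), each of the following gives $\mathbb P(\hat{\mathcal M}\ne\mathcal A)\le1/p$.*

*(i) Select $r$ when $\sum_zT_{r,z}>C_0(J\log b+\ell)$, for a suitable absolute constant $C_0$, provided that $\min_{r\in\mathcal A}\mathcal S_r\ge C(J\log b+\ell)/n$.*

*(ii) Select $r$ when $\sum_zB_{r,z}>2\sqrt{J\ell}$, provided that $\min_{r\in\mathcal A}\mathcal S_r\ge3(\ell/J)^{1/6}$.*

*(iii) Use the distance procedure of Section S.3, provided that $\rho\le1$ and $\min_{r\in\mathcal A}\mathcal D_r\ge C(\sqrt{J\ell}+\ell)/n$.*

Parts (i) and (ii) need no condition on moments, dimension or negative type, and their cutoffs do not depend on the distribution. Part (iii) is a benchmark. It reflects the familiar square-root gain from pooling strata, as in Neykov, Balakrishnan and Wasserman (2021).

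Since $\mathcal S_r\ge\mathcal D_r$, Theorems 1 and 3 give the following comparison at once.

**Corollary 1.** *Assume (A1) and (A2).*

*(a) If $J\log b=O(\ell)$, then $s_{\rm ball}\asymp s_{\rm dist}\asymp\ell/n$. This includes bounded $J$ with $p\ge n$.*

*(b) If $J\ge\ell$, then $s_{\rm ball}/s_{\rm dist}\ge c\max\{(J/\ell)^{1/4},\ \Lambda^{-4}(J/\ell)^{1/3}\}$.*

*(c) If $b$ is bounded, then $s_{\rm ball}\asymp(\ell/n)^{1/6}$, whereas $s_{\rm dist}\le C(\ell/n)^{1/2}$.*

Thus the number of strata at which ball indicators begin to lose in rate is $\log p$, up to a factor $\log b$.

## 4. An example on which COME-CSIS fails

Take $J=1$. Let $Y=(u,g,h)$ be uniform on $\{0,1\}\times\{1,\dots,K\}\times\{0,1\}$. Two distinct points are at distance $1$, $3/4$ or $1/2$ according as they first differ in $u$, $g$ or $h$. Since
$$\rho^2(y,y')=\tfrac7{16}I\{u\ne u'\}+\tfrac5{16}I\{(u,g)\ne(u',g')\}+\tfrac14I\{y\ne y'\},$$
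this space embeds isometrically in $L_2$, so $Y$ may be regarded as a functional response. Let $X_1=h$, and let the other predictors be independent fair coins, independent of $Y$.

**Theorem 4.** *In this model $\mathcal A=\{1\}$ and $\mathcal D_1=1/(32K)$. Suppose that $n\to\infty$, $p\to\infty$ and $n\mathcal D_1^3\to0$. Then the proportion of inactive predictors that COME-CSIS ranks above $X_1$ converges in law to the uniform distribution on $[0,1]$.*

Consequently, keeping the top $o(p)$ predictors retains $X_1$ with probability tending to zero. The utility (1) recovers $\mathcal A$ from the same indicators once $n\mathcal D_1\ge C\log(np)$. The example does not contradict the screening theorem of Gao et al. (2025), whose signal condition concerns ball correlation itself.

## 5. Conclusion and Discussion

For binary predictors in equal strata, we have determined in two regimes how far screening from ball indicators can be improved. With one stratum and $p\ge n$, the detectable distance covariance can be lowered from at least $n^{-1/3}$ for COME-CSIS to the optimal order $\log p/n$. With strata of bounded size, a simple ball covariance is already rate-optimal among ball procedures, and any further gain in rate requires other information.

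Three limitations remain. First, we do not know the exact order of $s_{\rm ball}$ between these regimes. Second, we treat only a discrete conditioning variable. Third, the spaces in Theorem 1 need not be of negative type.

The last limitation disappears if the signal is measured by $\mathcal S_r$. For small $\epsilon$, the matrix with unit diagonal and off-diagonal entries $\epsilon(1-\rho)$ is a Gram matrix. It realizes each of our finite spaces on a high-dimensional sphere, with the same ball indicators and the same $\mathcal S_r$. Whether the loss persists for $\mathcal D_r$ with a Hilbert metric is left open.

## Supplement: Technical proofs

### S.1 Proof of Theorem 1

The single active index $r^*$ will be uniform on $\{1,\dots,p\}$, and the other predictors will be independent fair coins. Let $P_r$ be the law of the data when $r^*=r$. By Fano's inequality, for any law $Q$, the probability of identifying $r^*$ is at most $\{\max_r\mathrm{KL}(P_r\|Q)+\log2\}/\ell$. Since $p\ge16$,
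$$\max_r\mathrm{KL}(P_r\|Q)\le\ell/4\quad\Longrightarrow\quad\text{the error probability is at least }1/2. \tag{2}$$

**The term $\ell$.** Let $Y$ be uniform on two points $\pm1$ at distance one. Let $\mathbb P(X_{r^*}=1\mid Y)=(1+\epsilon Y)/2$, where $\epsilon^2=\ell/(4n)$. Then $\mathcal D_{r^*}=\epsilon^2/8$, and the divergence from full independence is at most $n\epsilon^2$. By (2),
$$s_{\rm ball}\ge s_{\rm dist}\ge\ell/(32n).$$
This term is the largest of the three when $J\le\ell$, so assume from now on that $J\ge\ell$.

**Random finite spaces.** Both remaining constructions follow one scheme. Each stratum independently receives a hidden parameter and its own set of $N$ points. The points receive i.i.d. attributes, including a fair sign $h$. Given these, certain pairs receive independent values $\xi\in(0,1)$, which determine their distances. All other distinct pairs, including those from different strata, are at distance one. All nonzero distances will lie in $[1/2,1]$, so the triangle inequality holds. In each stratum, $Y$ is uniform on its $N$ points and $X_{r^*}=\{1+h(Y)\}/2$.

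Let $N\to\infty$ with everything else fixed. Given the hidden parameters, terms indexed by disjoint pairs are independent. By Chebyshev's inequality, the contribution of each stratum to the average $\mathcal D_{r^*}$ converges in probability to
$$d=-\tfrac14E[hh'\rho],$$
where the expectation refers to two freshly generated points. In both constructions $d$ is positive and does not depend on the hidden parameter. Hence the model belongs to $\mathcal P(d/2)$ with probability tending to one.

Also with probability tending to one, no point is sampled twice. The law of the data therefore converges in total variation to that of an *ideal model*, in which the attributes and the values $\xi$ are generated directly for the $n$ subjects. If every ball procedure has error probability at least $7/16$ in the ideal model, it follows that $s_{\rm ball}\ge d/2$.

For $0<\theta\le1$, let $\psi_\theta$ equal $1$ on $[0,\theta/4)\cup[3\theta/4,\theta)$, equal $-1$ on $[\theta/4,3\theta/4)$, and vanish elsewhere. It is symmetric about $\theta/2$ almost everywhere, and
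$$\int\psi_\theta(x)\,dx=\int x\psi_\theta(x)\,dx=0.$$

**The term $J^{3/4}\ell^{1/4}$.** The hidden parameter is a fair sign $\sigma$. Put $\epsilon=(\ell/J)^{1/4}/b$, $t_{+}=1/4$ and $t_{-}=3/4$. Every pair in the stratum receives a value $\xi$ with density $1+\epsilon\sigma hh'\psi_1$, and the distance
$$\rho=\tfrac12+\tfrac14I\{\xi>t_\sigma\}+\tfrac18\xi.$$
Since $\int_0^{t_\sigma}\psi_1=\sigma/4$, we have $d=\epsilon/64$.

The ball indicators are functions of the values $\xi$ alone, so we may reveal these values. Let $Q$ make them independent and uniform, and independent of the predictors, which are fair coins. Given the predictors, the likelihood ratio of one stratum has second moment
$$\tfrac12(1+\epsilon^2)^{\binom b2}+\tfrac12(1-\epsilon^2)^{\binom b2}\le\cosh(\epsilon^2b^2/2)\le\exp(\epsilon^4b^4/8)$$
under $Q$. A Kullback–Leibler divergence is at most the logarithm of this second moment. Thus $\mathrm{KL}(P_r\|Q)\le J\epsilon^4b^4/8=\ell/8$, and (2) gives $s_{\rm ball}\ge\epsilon/128$, as required.

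The last term needs two lemmas.

**Lemma 1.** *Let $\xi_1,\dots,\xi_k$ be independent, each with density $1+\psi_\theta$ or $1-\psi_\theta$ on $[0,1]$. If $k\theta\le1/2$, then every ordering $\pi$ of these variables satisfies $|k!\,\mathbb P(\pi)-1|\le2(k\theta)^3$.*

*Proof.* Relabel so that the ordering is $\xi_1<\dots<\xi_k$. Each variable lies in $[0,\theta)$ with probability $\theta$, and is otherwise uniform on $[\theta,1]$. Hence
$$k!\,\mathbb P(\pi)=\sum_{j=0}^k\frac{k!}{(k-j)!}\theta^j(1-\theta)^{k-j}a_j,$$
where $a_j=\mathbb P(\xi_1<\dots<\xi_j\mid\xi_1,\dots,\xi_j<\theta)$. Replacing every $a_j$ by $1/j!$ makes the sum equal to one. We have $a_0=a_1=1$, and reflection about $\theta/2$ gives $a_2=1/2$. The difference is therefore at most $\sum_{j\ge3}(k\theta)^j\le2(k\theta)^3$. ∎

The next lemma is a finite version of the unpredictable paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998). Arias-Castro et al. (2008) used such paths as priors in detection problems.

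**Lemma 2.** *Let $K=2^L$ and $K'=(L+2)K$. There is a random strictly increasing map $\gamma:\{1,\dots,K\}\to\{1,\dots,K'\}$ whose overlap $O=\#\{u:\gamma(u)=\gamma'(u)\}$ with an independent copy satisfies*
$$E(1+x)^O\le1+8(L+1)x\qquad\text{whenever }0\le8(L+1)x\le1.$$

*Proof.* Attach independent uniform variables $\zeta_D\in[0,1]$ to the dyadic intervals $D\subseteq\{1,\dots,K\}$, and set
$$\gamma(u)=\Big\lfloor\sum_{a\le u}\Big(1+\sum_{D\ni a}\zeta_D\Big)\Big\rfloor.$$
Each summand lies in $[1,L+2]$, so $\gamma$ is strictly increasing and has the stated range.

For $0\le u<u'$, the interval $(u,u']$ contains a dyadic interval $D$ with $|D|\ge(u'-u)/4$. The variable $\zeta_D$ does not affect $\gamma(1),\dots,\gamma(u)$, and it enters the sum defining $\gamma(u')$ with coefficient $|D|$. Conditioning on all the other variables gives
$$\mathbb P\{\gamma(u')=v\mid\gamma(1),\dots,\gamma(u)\}\le4/(u'-u)\quad\text{for every }v.$$
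Fix $\gamma'$ and sum over $u_1<\dots<u_j$ to obtain
$$E\binom Oj\le\Big(4\sum_{a\le K}\frac1a\Big)^j\le\{4(L+1)\}^j.$$
Multiply by $x^j$ and sum over $j\ge0$. ∎

**The term $\Lambda^{-4}J^{5/6}\ell^{1/6}$.** Choose $K=2^L$ with $b\le K<2b$, and put $\theta=c_1\Lambda^{-3}(\ell/J)^{1/6}$ for a small absolute constant $c_1$. The hidden parameter is the path $\gamma$ of Lemma 2.

Independently of its sign, each point is a *row* or a *column* with equal probability. A row has a uniform position $u\in\{1,\dots,K\}$, and a column has a uniform position $v\in\{1,\dots,K'\}$. Each row–column pair receives a value $\xi$, which has density $1+hh'\psi_\theta$ if $v=\gamma(u)$ and is uniform otherwise. Its distance is
$$\rho=\frac12+\frac14I\{v+\xi>\gamma(u)+\theta/4\}+\frac{v+\xi-u+K}{8(K+K')}. \tag{3}$$

Two points form a row–column pair with $v=\gamma(u)$ with probability $1/(2K')$. For all other pairs, $\rho$ is independent of $hh'$. Thus
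$$d=\frac14\cdot\frac1{2K'}\cdot\frac14\cdot\frac\theta4=\frac{\theta}{128K'}.$$

We next identify what the indicators reveal. Seen from a row, (3) orders the columns by $v+\xi$. Seen from a column, it orders the rows by $\xi-u$. Indeed, $\xi-\gamma(u)$ and $\xi-u$ induce the same order, because $\gamma$ is strictly increasing and integer-valued. Every distance in (3) is less than one.

Call the pairs with given $(z,u,v)$ a *cell*. The ball indicators are then determined, without knowledge of $\gamma$, by the types and positions of the subjects and by the ordering of the values $\xi$ within each cell. We reveal all of these.

Let $M=\min\{b,\lceil\log_2(8n)\rceil\}$. The number of subjects with a given stratum, type and position is binomial with some mean $\mu\le1/2$. It exceeds $M$ with probability at most $\mu^{M+1}\le\mu2^{-M}$, and it never exceeds $b$. The means sum to $n$. Hence, with probability at least $7/8$, all these counts are at most $M$. Condition on types and positions with this property. Every cell then has at most $M^2$ pairs.

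Let $Q$ make the predictors fair coins and the cell orderings uniform, all independently. The predictors have the same law under $P_r$ and $Q$. Given the predictors, the strata are independent, and the likelihood ratio of one stratum is
$$E_\gamma\prod_u\mathcal L_{u,\gamma(u)}.$$
Here $\mathcal L_{uv}$ is the likelihood ratio of the ordering in cell $(u,v)$ when that cell is on the path. Under $Q$, these ratios are independent with mean one. By Lemma 1, their variances are at most $x=4(M^2\theta)^6$. The second moment for one stratum is therefore at most $E(1+x)^O$, and Lemma 2 gives
$$\mathrm{KL}(P_r\|Q)\le32J(L+1)M^{12}\theta^6.$$

Both $M$ and $L+2$ are at most $C\Lambda$. For small $c_1$, the hypotheses of both lemmas hold and the last display is at most $\ell/4$. By (2), the unconditional error probability is at least $7/16$. Finally, $K'\le C\Lambda b$, so
$$s_{\rm ball}\ge\frac d2\ge\frac{c}{\Lambda^4b}\Big(\frac\ell J\Big)^{1/6}=\frac{c\,J^{5/6}\ell^{1/6}}{\Lambda^4n}.\qquad∎$$

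### S.2 Proof of Theorem 2

A pair is *determined* if its membership is the same in all mutual ball graphs consistent with the answers so far. Let $U$ be the graph of undetermined pairs. Write $d_k$ for its degrees, and $d_k'$ for the degrees after the next answer. We use the potential $\Phi=\sum_kd_k^7$, whose decrease is at least $\sum_kd_k^6(d_k-d_k')$.

**Step 1: a useful question.** Let $H$ be a subgraph of $U$ with at least one edge, with $n_H$ vertices and degrees $h_k$. We claim that some question decreases $\Phi$, whatever the answer, by at least
$$\frac1{8n_H}\sum_kd_k^6h_k^2. \tag{4}$$

List the $H$-edges at each vertex $k$ in nondecreasing order of length. If $ki$ has position $a$ in this list, put $\beta(k,i)=\min(a,h_k+1-a)$. Then $\sum_i\beta(k,i)\ge h_k^2/4$. Consequently, some vertex $i$ satisfies
$$W:=\sum_{k:\,ik\in H}d_k^6\beta(k,i)\ge\frac1{4n_H}\sum_kd_k^6h_k^2.$$
Give the edge $ik$ weight $d_k^6\beta(k,i)$, and ask about a weighted median $ij$ of the list at $i$.

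If $ij\in G$, then every edge $ik$ up to and including $ij$ belongs to $G$. For each such $k$, so do the first $\beta(k,i)$ edges in the list at $k$. If $ij\notin G$, then no edge $ik$ from $ij$ onward belongs to $G$. For each such $k$, neither do the last $\beta(k,i)$ edges in the list at $k$. In either case, $d_k-d_k'\ge\beta(k,i)$ on a set of total weight at least $W/2$. This proves (4).

**Step 2: two choices of $H$.** Suppose that $U$ has an edge. Taking $H=U$ and applying Jensen's inequality gives a decrease of at least $\frac18(\Phi/N)^{8/7}$.

For the second choice, put $x=\|U\|/4$. Let $U^{(0)}$ contain the edges whose endpoints both have degree at most $x$ in $U$. For $a\ge1$, let $U^{(a)}$ contain those whose larger endpoint degree lies in $(2^{a-1}x,2^ax]$. Clearly $\|U^{(0)}\|\le x$.

Suppose that $U^{(a)}$ has no subgraph of minimum degree greater than $8^{-a}x$. Deleting vertices one at a time orients it with out-degrees at most $8^{-a}x$. Its in-degrees are at most $2^ax$. The squared norm of a nonnegative matrix is at most the product of its largest row sum and its largest column sum. As in Hayes (2006), this gives
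$$\|U^{(a)}\|\le2(8^{-a}x\cdot2^ax)^{1/2}=2^{1-a}x.$$
If this held for all $a\ge1$, we would have $\|U\|\le3x$, a contradiction.

Thus some $U^{(a)}$ with $a\ge1$ has a subgraph $H$ of minimum degree greater than $8^{-a}x$. It has at least $n_H8^{-a}x/2$ edges, and each has an endpoint with $d_k>2^{a-1}x$. Hence
$$\sum_kd_k^6h_k^2\ge8^{-a}x\sum_kd_k^6h_k\ge8^{-a}x\cdot\frac{n_H8^{-a}x}2\cdot(2^{a-1}x)^6=\frac{n_Hx^8}{128}.$$
Choosing the better of the two questions at every stage, we obtain
$$\Phi_q-\Phi_{q+1}\ge c\max\big\{(\Phi_q/N)^{8/7},\ \|U_q\|^8\big\}, \tag{5}$$
where the subscript counts the questions asked.

**Step 3: proof of (i).** Put $\phi_q=\Phi_q/N^8$. By (5), $\phi_{q+1}\le\phi_q-c\phi_q^{8/7}$. As long as $\phi_{q+1}>0$, convexity gives $\phi_{q+1}^{-1/7}\ge\phi_q^{-1/7}+c/7$. Hence $\Phi_q\le CN^8q^{-7}$.

The graphs $U_q$ decrease, and so do their norms. Summing (5) from $q$ to $2q-1$ gives $cq\|U_{2q}\|^8\le\Phi_q$. Thus $\|U_{2q}\|\le CN/q$. Monotonicity and the trivial bound $\|U_1\|\le N$ complete the proof of (i).

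**Step 4: proof of (ii).** Let $G_q$ be the set of pairs known to belong to $G$ after $q$ answers. A graph with an edge has norm at least one, so $G_q=G$ for $q>CN$. Therefore $G\cap F$ is the disjoint union of $O(\log N)$ graphs
$$M_1=G_1\cap F,\qquad M_q=(G_q\setminus G_{q/2})\cap F,\quad q=2,4,8,\dots$$
As $G$ varies, $M_q$ takes at most $2^q$ values. For $q\ge2$ it is a subgraph of $U_{q/2}$. Thus, for every $q$,
$$\|M_q\|\le CN/q,\qquad\|M_q\|_F^2=\mathbf 1^\top M_q\mathbf 1\le CN^2/q.$$

For a fixed matrix $M$ with zero diagonal, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$\mathbb P\{|w^\top Mw|>C(\|M\|_F\sqrt v+\|M\|v)\}\le2e^{-v},\qquad v>0.$$
Apply it with $v=t+3q$ to every possible $M_q$. The total failure probability is at most $\sum_{q\ge1}2^{q+1}e^{-t-3q}\le e^{-t}$. Outside this event, level $q$ contributes at most $CN(1+t/q)$. Summing over dyadic $q$ proves (ii). ∎

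### S.3 Proof of Theorem 3

It suffices to show that each predictor is misclassified with probability at most $p^{-2}$. Fix $r$ and suppress it in the notation. Note that $mJ\ge n/7$.

Within one stratum, let $\nu$ be the law of $Y$. For a symmetric measurable kernel $A$ with values in $[0,1]$, put
$$\Delta(y)=E[\tilde XA(y,Y)],\qquad\Gamma_A=E[\tilde X\Delta(Y)],\qquad\hat\Delta(y)=\frac1m\sum_{j=m+1}^{2m}w_jA(y,Y_j),$$
$$V=\sum_{i\le m}w_i\hat\Delta(Y_i),\qquad R=\sum_{i\le m}\hat\Delta(Y_i)^2.$$
The pairs $(w_i,Y_i)$, $i\le2m$, are i.i.d., and $E(w_i\mid Y_i=y)=E(\tilde X\mid Y=y)$.

Because $A$ need not be positive definite, $V$ can fluctuate by much more than its mean. The term $R$ compensates for this.

**Lemma 3.** *For $0<\lambda\le1/5$, $\ E\exp(-\lambda V-25\lambda^2R)\le\exp(-\lambda m\Gamma_A)$.*

*Proof.* If $0\le v\le1$ and $|a|\le\sqrt v/4$, then
$$e^{-a-v}\le(1-a+a^2)(1-v/2)\le1-a-v/4.$$
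Condition on $(w_j,Y_j)_{j>m}$, and apply this with $a=\lambda w_i\hat\Delta(Y_i)$ and $v=25\lambda^2\hat\Delta(Y_i)^2$. The conditional expectation of $\exp(-\lambda V-25\lambda^2R)$ is at most
$$\exp\Big(-\lambda\sum_{j>m}w_j\Delta(Y_j)-\tfrac{25}4\lambda^2m\|\hat\Delta\|_\nu^2\Big),$$
where $\|\cdot\|_\nu$ is the norm of $L_2(\nu)$.

Put $\sigma=\|\Delta\|_\nu$. Since $\frac{25}4\|\hat\Delta\|_\nu^2\ge5\langle\hat\Delta,\Delta\rangle_\nu-\sigma^2$, the exponent is at most $m\lambda^2\sigma^2-\lambda\sum_{j>m}g_j$, where
$$g_j=w_j\Big\{\Delta(Y_j)+5\lambda\int A(y,Y_j)\Delta(y)\,\nu(dy)\Big\}.$$
The $g_j$ are i.i.d., with $|g_j|\le2$, $Eg_j=\Gamma_A+5\lambda\sigma^2$ and $Eg_j^2\le4\sigma^2$. Therefore
$$Ee^{-\lambda g_j}\le1-\lambda Eg_j+\lambda^2Eg_j^2\le\exp(-\lambda\Gamma_A-\lambda^2\sigma^2).$$
Multiplying over $j$ proves the lemma. ∎

**Part (i).** For an inactive predictor, the $w_i$ are centered and independent of the responses. Condition on the responses. By Theorem 2(ii), the first term of (1) exceeds $C(\log b+t)$ with probability at most $e^{-t}$.

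The second term has the form $5m^{-1}\sum_{i\le m}W_i^2$, where Hoeffding's maximal inequality gives $\mathbb P(W_i>v)\le2e^{-v^2/2}$. Hence $Ee^{W_i^2/4}\le3$. By Jensen's inequality, the same bound holds with $W_i^2$ replaced by the average over $i$.

The Cauchy–Schwarz and Jensen inequalities now give $Ee^{cT_z}\le b$ for a small absolute $c$. By independence of the strata, the probability of selection is at most $p^{-2}$ when $C_0=2/c$.

For an active predictor, $T_z\ge V+5R$ for every kernel $A=I\{\rho\le t\}$. Apply Lemma 3 with $\lambda=1/5$, and optimize the deterministic radius $t$ in each stratum. This yields
$$\mathbb P\Big(\sum_zT_z\le x\Big)\le\exp\{(x-mJ\mathcal S)/5\}.$$
At the stated cutoff and signal level, this is at most $p^{-2}$.

**Part (ii).** Write $\Delta_t$ for $\Delta$ when $A=I\{\rho\le t\}$. Conditioning on the first two subjects gives
$$EB_z=\iint\Delta_{\rho(y,y')}(y)^2\,\nu(dy')\,\nu(dy).$$
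This vanishes for an inactive predictor.

For an active predictor, we use the classical comparison of the Cramér–von Mises and Kolmogorov distances. Fix $y$ and $t$. Let $F_y$ be the distribution function of $\rho(y,Y)$, and put $a=|\Delta_t(y)|\le F_y(t)$. For $v\in(F_y(t)-a,F_y(t))$, the quantile $t'=F_y^{-1}(v)$ satisfies $t'\le t$ and $F_y(t')\ge v$. Since $|\tilde X|\le1$,
$$|\Delta_{t'}(y)|\ge a-\{F_y(t)-v\}.$$
Integration over $v$ shows that the inner integral is at least $a^3/3$.

We also have $|\Gamma_z(t)|\le\int|\Delta_t|\,d\nu$ and $\sup_t\Gamma_z(t)\ge0$. Jensen's inequality, first in $y$ and then in $z$, gives
$$\sum_zEB_z\ge J\mathcal S^3/3\ge9\sqrt{J\ell}.$$
Since $|B_z|\le1$, Hoeffding's inequality bounds either error probability by $e^{-2\ell}$.

**Part (iii).** Take $A=1-\rho$, so that the average of $\Gamma_A$ over the strata is $\mathcal D$. Put $\lambda=\min(1/11,\sqrt{\ell/J})$. Select the predictor when
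$$\sum_z(\lambda V_z+25\lambda^2R_z)>52\lambda^2J+2\ell.$$

For an inactive predictor, condition on the responses. Each $\sqrt m\,\hat\Delta(Y_i)$ is then sub-Gaussian with variance proxy one. Integrating first over $w_1,\dots,w_m$ and then applying Jensen's inequality gives
$$Ee^{\lambda V+25\lambda^2R}\le Ee^{26\lambda^2R}\le(1-52\lambda^2)^{-1/2}\le e^{52\lambda^2}.$$
The probability of selection is thus at most $e^{-2\ell}$.

For an active predictor, Lemma 3 bounds the probability of omission by $\exp(52\lambda^2J+2\ell-\lambda mJ\mathcal D)$. This is at most $e^{-2\ell}$ when $n\mathcal D\ge7(52\lambda J+4\ell/\lambda)$, which follows from the stated condition. ∎

### S.4 Proof of Theorem 4

Only pairs with equal $(u,g)$ contribute to $\mathcal D_1$. Hence
$$\mathcal D_1=\frac1{2K}\cdot\frac12\cdot\frac14\cdot\frac12=\frac1{32K}.$$

With one stratum, the utility of Gao et al. (2025) is $\hat\tau_r=\mathcal W^{X_rY}/(\mathcal W^{X_rX_r}\mathcal W^{YY})^{1/2}$. Here $\mathcal W$ is the average, over $i$ and $j$, of the squared sample covariance of the two ball indicators. For a binary predictor,
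$$\mathcal W^{X_rY}=\frac1{n^2}\sum_{i,j:\,X_{ri}=X_{rj}}\widehat{\mathrm{Cov}}(X_r,\delta_{ij,\cdot})^2.$$

There are three kinds of pairs.

- If $u_i\ne u_j$, the ball is the whole space and the term vanishes.
- If $u_i=u_j$ and $g_i\ne g_j$, the term is $\widehat{\mathrm{Cov}}(X_r,u)^2$. The number of such terms is $\{1/4+o_P(1)\}n^2$.
- If both subjects belong to the same group $(u,g)$, of size $n_{ug}$, the covariance is at most $n_{ug}/n$ in absolute value. These terms contribute at most $\sum_{u,g}(n_{ug}/n)^4$, whose expectation is $O(K^{-3}+n^{-3})=o(1/n)$.

Thus, for $r=1$ as well as for each inactive $r$,
$$64n\,\mathcal W^{X_rY}=\{4\sqrt n\,\widehat{\mathrm{Cov}}(X_r,u)\}^2+o_P(1).$$
Moreover, $\mathcal W^{X_rX_r}\to1/32$ in probability. The factor $\mathcal W^{YY}$ is common to all predictors, and is positive with probability tending to one.

The variables $u,X_1,X_2,\dots$ are independent fair coins. By the central limit theorem, for each fixed $k$, the utilities $\hat\tau_1,\dots,\hat\tau_{k+1}$ converge after a common rescaling to independent $\chi^2_1$ variables. The inactive predictors are exchangeable, so the $k$th moment of the proportion in the theorem is
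$$\mathbb P(\hat\tau_2,\dots,\hat\tau_{k+1}>\hat\tau_1)+O(k^2/p)\longrightarrow\frac1{k+1}.$$
These are the moments of the uniform distribution on $[0,1]$. ∎
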